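# No Fixed Convex Penalty Completes All Bandlimited Rank-One Tensors from Uniform Random Samples below the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed Tucker decomposition (STD) expands a $K$-way tensor in $M$ basis functions per mode and applies a convex low-rank penalty to the $M^K$ coefficients. We determine how many samples such a penalty can save in the worst case, for the trigonometric basis and noiseless samples drawn independently and uniformly from the continuous domain. Asymptotically, it saves no fixed fraction of them. For fixed $K\ge2$ and $\rho<1$, every convex penalty chosen before sampling fails to recover some rank-one tensor from $\rho M^K$ samples, with probability tending to one as $M\to\infty$. Linear interpolation succeeds with $M^K$ samples, so the threshold is sharp. By contrast, $2KM+1$ samples already identify all rank-one tensors. For penalties invariant under mode-wise rotations, including that of STD, order $M^K$ samples are necessary wherever they are placed, even for a constant relative error.

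## 1. Introduction

Tensors that record spatial or temporal data often have two kinds of structure. They are *smooth*, so that each mode is described by a small number $M$ of basis functions. They also have *low rank*, so that the $N=M^K$ basis coefficients depend on only $O(M)$ parameters. Smoothness alone allows completion from $N$ samples, which we call the *Nyquist rate*. One expects low rank to reduce this number further.

Imaizumi & Hayashi (2017) combined the two structures in a convex program, *smoothed Tucker decomposition* (STD), and bounded its recovery and interpolation errors. Their bounds assume restricted strong convexity of the sampling operator on a convex parameter set. If that set contains all smooth rank-one tensors of norm at most one, it contains a neighborhood of the origin, and the assumption forces $n\ge N$ samples. Their discussion suggests that the basis expansion may supply the *incoherence* needed in completion theory, and it leaves the sample complexity open.

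The question is therefore whether a sharper analysis, or a better convex penalty, can go below the Nyquist rate. We study it for the trigonometric basis, which they use in their real-data experiments.

**Contributions** All our results concern noiseless observations and fixed $K\ge2$. The lower bounds use rank-one targets, so they also apply to every class defined by an upper bound on the Tucker rank.

- *Sharp threshold.* Under independent uniform sampling, every convex penalty fixed in advance needs $(1-o(1))N$ samples to recover all rank-one tensors (Theorem 5). The penalty need not be a norm, have any symmetry, or be computable.
- *Size of the error.* Under the same sampling, at any fixed fraction $\rho<1$ of the Nyquist rate, with high probability there is a rank-one tensor on which STD has relative error at least $1-o(1)$ for every nonzero choice of its penalty (Theorem 6).
- *Arbitrary designs.* Penalties invariant under mode-wise rotations need order $N$ samples under every design, including subsets of any grid (Theorem 7).
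- *Separation from identifiability.* Almost surely, $2KM+1$ uniform samples determine all rank-one tensors. A norm chosen *after* seeing the sample locations even recovers them all (Proposition 8).

**Related Works** The closest work is that of Trunschke (2021). He showed that low-rank tensor classes have the same variation constant as their ambient space. Hence the known sufficient sample size for a restricted isometry does not benefit from low rank. That result concerns a sufficient condition for stability and does not rule out exact recovery. The lower bounds of Candès & Tao (2010) use distinct matrices that agree on all observed entries. No such pair of rank-one tensors exists in our setting once $n>2KM$.

For Gaussian measurements, Mu et al. (2014) and Kliesch et al. (2019) proved lower bounds for combinations of norms, and Celentano & Montanari (2022) proved barriers for general convex penalties in regression. We compare an arbitrary penalty with the convex hull of a symmetric family, in the spirit of atomic norms and their optimality (Chandrasekaran et al., 2012; Traonmilin et al., 2024).

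Bass & Gröchenig (2010) observed that holes in a random set prevent stable sampling of bandlimited functions. A hole is not enough for our purpose, because a trigonometric polynomial cannot be supported in it. Its tail must also be interpolated exactly. For this we use a dimension count in the style of Landau (1967) and an inequality of Kovrijkine (2001).

## 2. Preliminaries

Let $K\ge2$, let $M$ be odd, and put $N=M^K$. We rescale the periodic unit cube to $\mathbb D=(\mathbb R/M\mathbb Z)^K$, so that the Nyquist rate is one sample per unit volume. Norms $\|\cdot\|_p$, inner products and convolutions refer to Lebesgue measure on $\mathbb D$. We write $|x|$ for the $\ell_\infty$ distance from $x$ to $0$, and $Q_r(t)=\{x:|x-t|\le r\}$.

### 2.1. Smooth Tensors

For $0<a\le1$, let $\mathcal B_a$ be the space of real trigonometric polynomials on $\mathbb D$ with frequencies in $M^{-1}\mathbb Z^K\cap[-a/2,a/2]^K$. Then

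$$\dim\mathcal B_a=(2\lfloor aM/2\rfloor+1)^K\ge(a/2)^KN,\qquad \mathcal B_a\cdot\mathcal B_{a'}\subset\mathcal B_{a+a'}\quad(a+a'\le1).$$

The STD model is $\mathcal B=\mathcal B_1$, which has dimension $N$. Each $g\in\mathcal B$ has a coefficient tensor $W_g\in\mathbb R^{M\times\cdots\times M}$ in the orthonormal trigonometric basis. We call $g$ *rank-one* if $g(x)=u_1(x_1)\cdots u_K(x_K)$, or equivalently if $W_g$ has rank at most one.

The zero set of a nonzero $g\in\mathcal B$ has measure zero. For $g\in\mathcal B_a$ we use the standard Nikolskii and Bernstein inequalities

$$\|g\|_\infty\le\|g\|_2,\qquad \|\partial_kg\|_\infty\le\pi a\|g\|_\infty,\qquad |g(x+iy)|\le e^{\pi\sum_k|y_k|}\|g\|_\infty. \tag{1}$$

### 2.2. Convex Completion

We observe $f\in\mathcal B$ on $S=\{s_1,\dots,s_n\}\subset\mathbb D$. We call $S$ a *random design* if the $s_i$ are independent and uniform. A *penalty* is a convex function $\Omega:\mathcal B\to\mathbb R$. An *estimator* $\hat f$ is any solution of either problem

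$$\min_{g\in\mathcal B}\ \frac1{2n}\sum_{i=1}^n\big(g(s_i)-f(s_i)\big)^2+\Omega(g), \tag{2}$$

$$\min_{g\in\mathcal B}\ \Omega(g)\quad\text{s.t. } g|_S=f|_S. \tag{3}$$

In both cases,

$$\Omega(\hat f)\le\Omega(g)\quad\text{whenever } g|_S=f|_S. \tag{4}$$

We say that $\Omega$ *recovers* $f$ from $S$ if $f$ is the unique solution of (3).

A penalty is *definite* if $\Omega(g)>\Omega(0)$ for all $g\ne0$. A definite penalty is called:

- *stationary* if $\Omega(\pm g(\cdot-t))=\Omega(g)$ for all $g$ and $t$;
- *rotation invariant* if it is unchanged by $W_g\mapsto W_g\times_1O_1\cdots\times_KO_K$ for all orthogonal matrices $O_k$.

The STD penalty is $\lambda_n\|W_g\|_s+\mu_n\|W_g\|_F^2$, where $\|\cdot\|_s$ is the overlapped Schatten 1-norm. It is rotation invariant whenever $\lambda_n,\mu_n\ge0$ are not both zero. So are the latent Schatten norm and the tensor nuclear norm $\|\cdot\|_*$, whose unit ball is the convex hull of the rank-one functions with $\|g\|_2\le1$. Adding a Sobolev or total variation term to any of these gives a stationary penalty.

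## 3. Construction of Hard Tensors

Fix $\rho\in(0,1)$. Choose $\rho<\rho_1<\rho_2<1$ and $\tau\in(0,1/3)$ with $(1-3\tau)^K>\rho_2$. Unless stated otherwise, the positive constants $c,C,M_0$ depend only on $K$ and $\rho$, and may change from line to line.

### 3.1. Localized Rank-One Tensors

For $0<a<a'\le1$, take an even cutoff $\hat v:\mathbb R\to[0,1]$ that equals one on $[-a/2,a/2]$ and vanishes outside $[-a'/2,a'/2]$. Choosing it in a Gevrey class of order between $1$ and $10/9$ gives $|v(x)|\le Ce^{-2|x|^{0.9}}$ (for such cutoffs, see Hörmander, 1983, Sections 1.3–1.4). Define the rank-one function

$$V_{a,a'}(x)=\prod_{k=1}^K\sum_{j\in\mathbb Z}v(x_k+jM).$$

Its Fourier coefficients are $\prod_k\hat v(\xi_k)$. Hence $V=V_{a,a'}$ belongs to $\mathcal B_{a'}$, satisfies $V*g=g$ for $g\in\mathcal B_a$, and obeys

$$\int V=1,\qquad (a/2)^K\le\|V\|_2^2\le V(0)=\|V\|_\infty\le1,\qquad |V(x)|\le Ce^{-|x|^{0.9}}. \tag{5}$$

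Here $C$ depends only on $a,a',K$. We set $b=V_{1-2\tau,\,1-\tau}$ and $b_t=b(\cdot-t)$.

**Definition 1.** A point $t$ is *$\varepsilon$-hidden* from a finite set $S$ if some $h\in\mathcal B_{1-2\tau}$ with $\|h\|_1\le\varepsilon$ agrees with $b_t$ on $S$.

A point hidden from $S$ is also hidden from every subset of $S$.

### 3.2. Interpolation below the Nyquist Rate

In several variables, low density does not by itself guarantee that a set admits interpolation. Random sets also contain tight clusters and crowded regions. The next result controls both effects at every density below one, uniformly in $M$.

**Proposition 2.** *Let $M\ge M_0$ and $r\ge1$, and let $S$ be a random design with $n\le\rho_2N$. With probability at least $1-C(n/N)r^{-K/3}$, for every $i$ with $|s_i|>r$ there is $\ell_i\in\mathcal B_{1-2\tau}$ such that*

$$\ell_i(s_j)=\mathbf 1\{i=j\}\quad(1\le j\le n),\qquad \|\ell_i\|_1\le\exp(C|s_i|^{3/4}).$$

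This cost grows more slowly than $b$ decays, so the tail of $b$ can be interpolated cheaply.

**Corollary 3.** *Under the same conditions, for every $t\in\mathbb D$ and $\varepsilon\in(0,1]$,*

$$\mathbb P\big(t\text{ is not }\varepsilon\text{-hidden from }S\setminus Q_r(t)\big)\le C\varepsilon^{-1}(n/N)\,r^{-K/3}.$$

### 3.3. The Most Expensive Translate

Convexity enters through the following lemma.

**Lemma 4.** *Let $\Omega$ be a penalty, and let $p\in\mathcal B_\tau$ be nonzero and rank-one with $\|p\|_\infty\le1$. Let $(\sigma,t)$ maximize $\Omega(\sigma pb_t)$ over $\{\pm1\}\times\mathbb D$. If $t$ is $\frac12$-hidden from $\{s\in S:p(s)\ne0\}$, then $\Omega$ does not recover $f=\sigma pb_t$ from $S$. This $f$ is rank-one and satisfies $\|f\|_\infty\le1$.*

With $p=1$, the lemma gives only one location at which the penalty may fail. The factor $p$ provides more. We let $p$ vanish at the samples near the current maximizer and then maximize again. If the new maximizer lies in the region already cleared, the samples near it no longer matter. Otherwise, it has a fresh chance of lying in a hole.

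## 4. Theoretical Analysis

The proofs for Sections 3 and 4 are in the supplementary material below.

### 4.1. Sharp Threshold for Convex Penalties

**Theorem 5.** *Let $M\ge M_0$, let $\Omega$ be any nonrandom penalty, and let $S$ be a random design with $n\le\rho N$.*

*(i) The probability that $\Omega$ recovers every rank-one $f$ with $\|f\|_\infty\le1$ is at most $C(\log M)^{-1/3}$.*

*(ii) There is a nonrandom rank-one $f$ with $c\le\|f\|_\infty\le1$ that $\Omega$ recovers with probability at most $\min\{Cn/N,\ 1-c\}$.*

*If instead $n\ge N$, then almost surely every penalty recovers every $f\in\mathcal B$.*

The constants do not depend on $\Omega$, which may itself depend on $M$ and $n$. By (ii), the threshold remains $(1-o(1))N$ even if we ask only that the success probability of the worst fixed target tend to one. For definite penalties, failure is not a matter of ties: the targets in the proof are not minimizers of (3) at all.

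### 4.2. Lower Bounds on the Error

Under invariance, we can bound the size of the error.

**Theorem 6.** *Let $M\ge M_0$ and $\varepsilon\in(0,\frac12]$, and let $S$ be a random design with $n\le\rho N$. With probability at least $1-C\varepsilon^{-1}(\log M)^{-1/3}$, there is $t$ such that the rank-one target $f=b_t$ has both of the following properties.*

*(i) For every stationary penalty, every estimator satisfies $\|\hat f-f\|_1\ge c\|f\|_1$.*

*(ii) For every rotation invariant penalty, every estimator satisfies*

$$\|\hat f-f\|_2\ge(1-\varepsilon)\|f\|_2,\qquad \|\hat f-f\|_\infty\ge c\|f\|_\infty.$$

One target works for all these penalties at once, so the theorem covers hyperparameters selected from the data. Taking $\varepsilon=(\log M)^{-1/6}$ shows that, at 99% of the Nyquist rate, STD is asymptotically no better on this target than the zero estimate.

Careful placement of the samples gains at most a constant factor.

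**Theorem 7.** *There are an absolute constant $C_*$ and a constant $c_K>0$ with the following property. Let $S\subset\mathbb D$ be any set of $n\ge1$ points, and put*

$$\delta=\big(1+C_*(n/N)^{1/K}\big)^K-1.$$

*There is a nonzero rank-one $f$ such that, for every rotation invariant penalty, every estimator satisfies*

$$\|\hat f-f\|_2\ge(1-\delta)\|f\|_2,\qquad \|\hat f-f\|_\infty\ge c_K(1-\delta)\|f\|_\infty.$$

### 4.3. Penalties Adapted to the Design

The failures above do not come from a lack of information in the samples.

**Proposition 8.** *Let $S$ be a random design with $n>2KM$. Almost surely, distinct rank-one functions have distinct samples, and there is a norm $\Omega_S$, depending only on the locations $S$, that recovers every rank-one function.*

Thus Theorem 5 cannot be extended to penalties that depend arbitrarily on the design, and the invariance assumption in Theorem 7 cannot simply be dropped.

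### 4.4. Comparison to Related Studies

Table 1 compares the sample sizes. With Gaussian measurements, changing the convex penalty can improve the exponent of $M$. With random point samples, no fixed convex penalty improves even the leading constant.

| Result | Measurements | Penalty | Sample size |
|---|---|---|---|
| Mu et al. (2014) | Gaussian | overlapped Schatten | $\Theta(M^{K-1})$ |
| Mu et al. (2014) | Gaussian | square norm | $O(M^{\lceil K/2\rceil})$ |
| Theorem 5 | random points | any fixed convex penalty | $(1-o(1))M^K$ |
| Theorem 7 | best points | any rotation invariant penalty | $\Theta(M^K)$ |
| Proposition 8 | random points | norm adapted to $S$ | at most $2KM+1$ |

*Table 1. Noiseless recovery of rank-one coefficient tensors, with $K$ fixed.*

## 5. Discussion

A trigonometric expansion does not replace an incoherence assumption. Any guarantee for STD at a fixed fraction of the Nyquist rate under random sampling must exclude some smooth rank-one targets. Our hard targets are built from localized kernels, so the results do not conflict with guarantees for targets whose mass is spread out.

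Several questions remain. The sharp constant is proved for sampling from the continuous domain; on finite grids we have only Theorem 7. For penalties without invariance, we prove failure of exact recovery but no lower bound on the error. We do not claim that the rate $(\log M)^{-1/3}$ is optimal, or that the norm in Proposition 8 is efficiently computable or stable under noise.

---

# Supplementary Material

## A. Proofs for Section 3

For a finite set $S$, define

$$\mathcal N_S=\{q\in\mathcal B_{1-3\tau}:q|_S=0\},\qquad \kappa_S(x)=\max\{q(x)^2:q\in\mathcal N_S,\ \|q\|_2\le1\}.$$

Equivalently, $\kappa_S=\sum_je_j^2$ for any orthonormal basis $(e_j)$ of $\mathcal N_S$. Put $\eta=((1-3\tau)^K-\rho_2)/3$, and take $M_0$ so large that $\dim\mathcal B_{1-3\tau}\ge(\rho_2+2\eta)N$.

Call a closed cube $Q$ *good for $S$* if $\max_Q\kappa_S\ge\eta$. A cube that is good for $S$ is good for every subset of $S$.

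**Lemma 9.** *For a random design with $n\le\rho_2N$, a fixed cube $Q$ fails to be good with probability at most $(n/N)/(\eta^2|Q|)$.*

*Proof.* Let $Z=\int_Q\kappa_S$. The law of $S$ is translation invariant, so $\mathbb E\kappa_S(x)$ does not depend on $x$. Since $\int\kappa_S=\dim\mathcal N_S\ge2\eta N$, we have $\mathbb EZ\ge2\eta|Q|$.

Let $Z_i=\int_Q\kappa_{S\setminus s_i}$. The function $\kappa_{S\setminus s_i}-\kappa_S$ is nonnegative and has integral at most one. Its expectation is also constant in $x$. Therefore

$$0\le Z_i-Z\le1,\qquad \mathbb E(Z_i-Z)\le|Q|/N.$$

Since $Z_i$ does not depend on $s_i$, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

$$\operatorname{Var}Z\le\sum_i\mathbb E(Z_i-Z)^2\le n|Q|/N.$$

If $Q$ is not good, then $Z\le\eta|Q|\le\mathbb EZ-\eta|Q|$. Chebyshev's inequality completes the proof. ∎

**Lemma 10.** *Let $Q$ be a cube of side $D\ge1$ that is good for $S$, and let $0<\delta\le1$. Then $\sqrt{\kappa_S}\ge(\delta/2)^{CD}$ on $Q$ outside a set of measure at most $\delta|Q|$.*

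*Proof.* We use Lemma 1 of Kovrijkine (2001). It states that if $\phi$ is analytic in $|z|<5$, $|\phi(0)|\ge1$, and $|\phi|\le H$ on $|z|\le4$, then every measurable $F\subset[0,1]$ of positive measure satisfies

$$\sup_{[0,1]}|\phi|\le(C_0/|F|)^{\log_2H}\sup_F|\phi|,$$

where $C_0\ge1$ is absolute. We reduce to a segment as he does, following Nazarov.

Choose $q\in\mathcal N_S$ and $x^0\in Q$ with $\|q\|_2\le1$ and $|q(x^0)|\ge\sqrt\eta$. By (1), $\|q\|_\infty\le1$. Let $E\subset Q$ have measure at least $\delta|Q|$.

For a direction $\omega$, let $J_\omega$ be the segment from $x^0$ to the boundary of $Q$, with length $R(\omega)$. Polar coordinates give

$$|E|\le\int R(\omega)^{K-1}|E\cap J_\omega|\,d\omega,\qquad |Q|=\frac1K\int R(\omega)^K\,d\omega.$$

Hence $E$ occupies a fraction at least $\delta/K$ of some nondegenerate segment $[x^0,x^1]\subset Q$.

Apply the cited lemma to $\phi(z)=q(x^0+z(x^1-x^0))/q(x^0)$. By (1), we may take $H=e^{4\pi KD}/\sqrt\eta$. We obtain

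$$\sup_E|q|\ge\sqrt\eta\,\Big(\frac{\delta}{C_0K}\Big)^{\log_2H}>(\delta/2)^{CD}$$

for a suitable $C$. Thus $\{x\in Q:|q(x)|\le(\delta/2)^{CD}\}$ has measure less than $\delta|Q|$. Finally, $\sqrt{\kappa_S}\ge|q|$. ∎

### A.1. Proof of Proposition 2

Consider the scales $L\in\{M/2,M/4,\dots\}$ with $L>r$. At scale $L$, divide $Q_L(0)$ into $\lfloor2L^{1/3}\rfloor^K$ equal cubes. Their side lies in $[L^{2/3},2L^{2/3}]$. By Lemma 9, the probability that one of them is not good for $S$ is at most

$$2^KL^{K/3}\cdot\frac{n/N}{\eta^2L^{2K/3}}\le C\frac nNL^{-K/3}. \tag{6}$$

We apply Lemma 10 with $\delta=L^{-2K}$. Its lower bound is then at least $\exp(-C_1L^{3/4})$ for a constant $C_1$. Call an index $i$ *exceptional* at scale $L$ if $s_i$ lies in one of these cubes that is good for $S\setminus s_i$, and yet

$$\sqrt{\kappa_{S\setminus s_i}(s_i)}<\exp(-C_1L^{3/4}).$$

Given the other samples, $s_i$ is uniform. It is therefore exceptional with probability at most $\delta(2L)^K/N$. The probability that some index is exceptional is at most

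$$2^K(n/N)L^{-K}. \tag{7}$$

The sum of (6) and (7) over all scales is at most $C(n/N)r^{-K/3}$. Suppose that none of these events occurs. For $|s_i|>r$, use the scale with $L/2<|s_i|\le L$. The cube containing $s_i$ is good for $S$, hence for $S\setminus s_i$, and $i$ is not exceptional. So there is $q_i\in\mathcal N_{S\setminus s_i}$ with

$$\|q_i\|_\infty\le\|q_i\|_2\le1,\qquad q_i(s_i)\ge\exp\big(-C_1(2|s_i|)^{3/4}\big).$$

Let $w=V_{\tau/2,\tau}$ and define

$$\ell_i(x)=\frac{q_i(x)\,w(x-s_i)}{q_i(s_i)\,w(0)}\in\mathcal B_{1-2\tau}.$$

This function has the required values on $S$. By (5), $\|w\|_1/w(0)\le C$. Since $|s_i|>1$, the norm bound follows. ∎

### A.2. Proof of Corollary 3

By translation invariance, assume $t=0$. On the event of Proposition 2, the function $h=\sum_{|s_i|>r}b(s_i)\ell_i$ agrees with $b$ on $S\setminus Q_r(0)$. By (5),

$$\|h\|_1\le Y:=C\sum_{|s_i|>r}\exp\big(C|s_i|^{3/4}-|s_i|^{0.9}\big).$$

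The variable $Y$ is defined for every sample, and

$$\mathbb EY\le C\frac nN\int_{x\in\mathbb R^K,\,|x|>r}\exp\big(C|x|^{3/4}-|x|^{0.9}\big)\,dx\le C\frac nNr^{-K/3}.$$

Markov's inequality bounds $\mathbb P(Y>\varepsilon)$, and adding the failure probability of Proposition 2 gives the claim. ∎

### A.3. Proof of Lemma 4

The maximum exists because a finite convex function is continuous. The function $f$ lies in $\mathcal B$, is rank-one, and has $\|f\|_\infty\le1$ by (5).

Take $h$ from Definition 1 and put $g=\sigma ph\in\mathcal B$. Then $g=f$ on $S$, since at each sample either $p=0$ or $h=b_t$. Also $h\ne b_t$, because $\|h\|_1\le\frac12<\int b_t$. As $p$ is nonzero almost everywhere, $g\ne f$.

Since $h=b*h$, we can write

$$g=\int\sigma pb_z\,h(z)\,dz.$$

Jensen's inequality and the choice of $(\sigma,t)$ give

$$\Omega(g)\le\|h\|_1\,\Omega(f)+(1-\|h\|_1)\,\Omega(0).$$

Moreover, $\Omega(0)\le\frac12(\Omega(f)+\Omega(-f))\le\Omega(f)$. Hence $\Omega(g)\le\Omega(f)$, with strict inequality if $\Omega$ is definite. ∎

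## B. Proofs for Section 4

Extend the random design to an infinite independent uniform sequence. Let $\Pi$ consist of its first $n'$ points, where $n'$ is an independent Poisson variable with mean $\rho_1N$. Then $\Pi$ is a Poisson process of intensity $\rho_1$.

If $n\le\rho N$, Chebyshev's inequality shows that $n\le n'\le\rho_2N$, and in particular $S\subset\Pi$, except with probability $C/N$. Conditioning on $n'$ in Corollary 3 gives, for $1\le r\le M$,

$$\mathbb P\big(t\text{ is not }\varepsilon\text{-hidden from }\Pi\setminus Q_r(t)\big)\le C\varepsilon^{-1}r^{-K/3}. \tag{8}$$

A target that is not recovered from $\Pi$ is not recovered from any subset of $\Pi$.

### B.1. Proof of Theorem 5

**Part (i).** Define $r$ by $(6r)^K=\frac12\log M$. For large $M$ we have $1\le r\le M/6$. Partition $\mathbb D$ into equal half-open cubical cells with side in $[r,2r]$. Let $B(t)$ be the union of the cell containing $t$ and its $3^K-1$ neighbors. Then

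$$Q_r(t)\subset B(t),\qquad |B(t)|\le\tfrac12\log M.$$

We reveal $\Pi$ in steps, starting from $U_0=\emptyset$. Step $j$ is as follows.

1. If $\Pi\cap U_{j-1}$ has more than $\tau M/2$ points, *abort*.
2. Otherwise set
$$p_j(x)=\prod_{y\in\Pi\cap U_{j-1}}\sin\frac{2\pi(x_1-y_1)}M,$$
where an empty product equals one. This is a nonzero rank-one element of $\mathcal B_\tau$. It is bounded by one and vanishes on $\Pi\cap U_{j-1}$.
3. Let $(\sigma_j,t_j)$ maximize $\Omega(\sigma p_jb_t)$. For measurability, take the lexicographically first maximizer in $\{\pm1\}\times[0,M]^K$.
4. Put $U_j=U_{j-1}\cup B(t_j)$ and reveal $\Pi$ on $U_j\setminus U_{j-1}$. If no new point appears, *stop*.

Each step that does not end the procedure reveals a new point, so the procedure terminates. Let $T$ be the number of completed steps.

Distinct cells carry independent Poisson processes, and the cells opened at each step are determined by those opened earlier. Therefore, given the record at any step, including the last, the process on the unopened cells is still Poisson with intensity $\rho_1$.

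Given the past, a step that does not abort stops with probability at least $e^{-\frac12\log M}=M^{-1/2}$. It reveals at most $\frac12\log M$ points in expectation. Thus $\mathbb ET\le\sqrt M$, and the expected total number of revealed points is at most $\frac12\sqrt M\log M$. By Markov's inequality,

$$\mathbb P(\text{abort})\le\frac{\log M}{\tau\sqrt M}.$$

Now condition on a record that ends with a stop. Then $p_T$ vanishes on all of $\Pi\cap U_T$, and $Q_r(t_T)\subset U_T$. Adding an independent Poisson process on $U_T\setminus Q_r(t_T)$ extends $\Pi\setminus U_T$ to a Poisson process on the complement of $Q_r(t_T)$. The point $t_T$ is fixed under this conditioning. By (8), it is $\frac12$-hidden from the extended set, and hence from $\Pi\setminus U_T$, except with probability $Cr^{-K/3}$.

When it is hidden, Lemma 4 shows that $\sigma_Tp_Tb_{t_T}$ is not recovered from $\Pi$. The probability that all rank-one targets bounded by one are recovered from $S$ is therefore at most

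$$\frac CN+\frac{\log M}{\tau\sqrt M}+Cr^{-K/3}\le C(\log M)^{-1/3}.$$

**Part (ii).** Apply Lemma 4 with $p=1$. The target $f=\sigma b_t$ is nonrandom, and $c\le\|f\|_\infty\le1$ by (5). It is not recovered if $t$ is $\frac12$-hidden from $S$.

The probability that $S$ meets $Q_1(t)$ is at most $2^Kn/N$. Together with Corollary 3 for $r=1$, this gives the bound $Cn/N$.

For the other bound, choose a constant $r$ such that (8), with $\varepsilon=\frac12$, is at most $\frac12$. The restrictions of $\Pi$ to $Q_r(t)$ and to its complement are independent. Hence $t$ is $\frac12$-hidden from $S$ with probability at least $\frac12e^{-(2r)^K}-C/N$, which exceeds a positive constant for large $M$.

**The case $n\ge N$.** As long as some nonzero element of $\mathcal B$ vanishes on the previous samples, it is almost surely nonzero at the next one. Each sample thus lowers the dimension of the null space by one, and $N$ samples determine every element of $\mathcal B$. ∎

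### B.2. Proof of Theorem 6

The following lemma uses the standard pinching argument for invariant norms.

**Lemma 11.** *Let $f\ne0$ be rank-one. Suppose that $g\in\mathcal B$ agrees with $f$ on $S$ and that $\|g\|_*\le\delta\|f\|_2$. For every rotation invariant penalty, every estimator satisfies*

$$\|\hat f-f\|_2\ge(1-\delta)\|f\|_2,\qquad \|\hat f-f\|_\infty\ge(1-\delta)\|f\|_2^2/\|f\|_1.$$

*Proof.* The function $\varphi(a)=\Omega(af)$ is even and convex, with its unique minimum at zero. It is therefore strictly increasing on $[0,\infty)$. Every rank-one function of $L_2$ norm at most $\delta\|f\|_2$ is the image of some $af$, $0\le a\le\delta$, under mode-wise orthogonal maps. Since $g$ is a convex combination of such functions, $\Omega(g)\le\varphi(\delta)$.

Let $P_k$ be the orthogonal projection onto the $k$-th factor of $W_f$. Average $\hat f$ over the $2^K$ maps with $O_k\in\{I,2P_k-I\}$. The result is $af$, where $a=\langle\hat f,f\rangle/\|f\|_2^2$. By convexity and (4),

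$$\varphi(a)\le\Omega(\hat f)\le\Omega(g)\le\varphi(\delta).$$

Thus $a\le\delta$, that is, $\langle f-\hat f,f\rangle\ge(1-\delta)\|f\|_2^2$. Hölder's inequality gives both claims. ∎

**A hidden point exists.** Take $r$ as in Part (i) of Section B.1. Since $K\ge2$, for large $M$ we can fix $M$ disjoint translates of $Q_r(0)$. They are free of points of $\Pi$ independently, each with probability $\beta\ge M^{-1/2}$. By Chebyshev's inequality, more than $M\beta/2$ of them are empty, except with probability $4M^{-1/2}$.

Let $\gamma$ denote the right side of (8). By independence of the inside and outside of each cube, the expected number of empty cubes whose center is not $\varepsilon$-hidden from $\Pi$ is at most $M\beta\gamma$. This number is less than $M\beta/2$ except with probability $2\gamma$.

Hence, with probability at least $1-4M^{-1/2}-2\gamma-C/N$, some center $t$ is $\varepsilon$-hidden from $S$. This gives the stated probability. Let $f=b_t$, and let $h$ be as in Definition 1.

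**Part (i).** Put $F=\hat f(\cdot+t)$ and $e=F-b$. Suppose that $\|e\|_1<\frac12$. Then $\hat f\ne0$, because $\|b\|_1\ge1$. The series

$$\nu=h-e*h+e*e*h-\cdots$$

converges in $\mathcal B_{1-2\tau}$, and $\|\nu\|_1\le\varepsilon/(1-\|e\|_1)<1$. Since $b*\nu=\nu$, we have $F*\nu=\nu+e*\nu=h$. Jensen's inequality and stationarity give

$$\Omega(h)\le\|\nu\|_1\,\Omega(\hat f)+(1-\|\nu\|_1)\,\Omega(0)<\Omega(\hat f).$$

This contradicts (4). Therefore $\|\hat f-f\|_1\ge\frac12\ge c\|f\|_1$, by (5).

**Part (ii).** From $h=\int b_z\,h(z)\,dz$ we get $\|h\|_*\le\varepsilon\|f\|_2$. Apply Lemma 11, and use (5) to obtain $\|f\|_2^2/\|f\|_1\ge c\|f\|_\infty$. ∎

### B.3. Proof of Theorem 7

We take $C_*\ge4$. If $(n/N)^{1/K}>\frac14$, then $\delta\ge1$ and there is nothing to prove. Otherwise, let $d$ be the least positive integer with $(2d+1)^K>n$. Then $d\le n^{1/K}\le M/4$.

Since $\dim\mathcal B_{2d/M}>n$, some nonzero $q\in\mathcal B_{2d/M}$ vanishes on $S$. After scaling $q$ and translating the coordinates, assume that $q(0)=\|q\|_\infty=1$. Put

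$$f=V_{1/4,1/2}=u\otimes\cdots\otimes u,\qquad g=(1-q)f\in\mathcal B.$$

Then $g=f$ on $S$. It remains to bound $\|g\|_*$.

Represent each coordinate in $I=[-M/2,M/2]$, and let $\chi_y(z)=\mathbf 1\{0<y<z\}-\mathbf 1\{z<y<0\}$. Applying the fundamental theorem of calculus in each coordinate gives

$$q(x)-1=\sum_{\emptyset\ne A\subset\{1,\dots,K\}}\int_{I^A}\partial_Aq(y_A,0)\prod_{k\in A}\chi_{y_k}(x_k)\,dy_A. \tag{9}$$

Here $\partial_A=\prod_{k\in A}\partial_k$, and the coordinates outside $A$ are set to zero. By (1), $|\partial_Aq|\le(2\pi d/M)^{|A|}$.

The function $\chi_y$ vanishes on $|z|\le|y|$. The one-dimensional case of (5) therefore shows that

$$\Lambda:=\frac1{\|u\|_2}\int_I\|\chi_yu\|_2\,dy$$

is bounded by an absolute constant.

Multiply (9) by $f$ and project orthogonally onto $\mathcal B$. The left side becomes $-g$. The projection of a product of univariate functions is rank-one, with norm at most the product of their $L_2$ norms. Consequently,

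$$\|g\|_*\le\sum_{A\ne\emptyset}\Big(\frac{2\pi d\Lambda}M\Big)^{|A|}\|f\|_2=\Big[\Big(1+\frac{2\pi d\Lambda}M\Big)^K-1\Big]\|f\|_2.$$

Since $d/M\le(n/N)^{1/K}$, this is at most $\delta\|f\|_2$ once $C_*\ge2\pi\Lambda$. Lemma 11 and (5) complete the proof. ∎

### B.4. Proof of Proposition 8

We begin with a standard dimension count. The nonzero rank-one functions form a smooth cone $\Sigma\subset\mathcal B$. Differences of rank-one functions and tangent vectors to $\Sigma$ have the respective forms

$$\bigotimes_ku_k-\bigotimes_ku_k',\qquad \sum_ku_1\otimes\cdots\otimes u_k'\otimes\cdots\otimes u_K.$$

Each is a polynomial family $\Delta_\theta$ with $\theta\in\mathbb R^{2KM}$. Regard $\mathbb D$ as a product of circles. For either family, the set

$$\{(\theta,s_1,\dots,s_n):\Delta_\theta\ne0,\ \Delta_\theta(s_i)=0\text{ for all }i\}$$

is semialgebraic, and its fibers over $\theta$ have dimension at most $n(K-1)$. Its dimension is thus at most $2KM+n(K-1)<nK$, so its projection to $\mathbb D^n$ has measure zero.

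Hence, almost surely, the sampling map $A:\mathcal B\to\mathbb R^n$ is injective on $\Sigma\cup\{0\}$ and is an immersion on $\Sigma$. In particular, it embeds the compact manifold $\{f\in\Sigma:\|Af\|=1\}$ in the Euclidean unit sphere.

Extend the inverse of this embedding smoothly to the whole sphere, and take the odd part of the extension. Then extend it homogeneously with degree one. This gives an odd continuous map $\psi:\mathbb R^n\to\mathcal B$, smooth away from zero, with $\psi(Af)=f$ for every rank-one $f$.

Let $P$ be the orthogonal projection onto $\ker A$. For $\Gamma>0$, define

$$\Omega_S(g)=\Gamma\|Ag\|+\|P(g-\psi(Ag))\|_2=\sup_{\xi\in\ker A,\ \|\xi\|_2\le1}\big\{\langle\xi,g\rangle+G_\xi(Ag)\big\},$$

where $G_\xi(y)=\Gamma\|y\|-\langle\xi,\psi(y)\rangle$.

At a unit vector $y$, the Hessian of $\|y\|$ is $I-yy^\top$. The Hessian of $\langle\xi,\psi(y)\rangle$ annihilates $y$ by homogeneity, and it is bounded uniformly in $y$ and $\xi$. For large $\Gamma$, every $G_\xi$ therefore has a positive semidefinite Hessian away from zero. It is convex on segments that avoid zero, and by continuity on all segments.

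Thus $\Omega_S$ is convex. It is also even, homogeneous and positive away from zero, so it is a norm. If $f$ is rank-one and $Ag=Af$, then

$$\Omega_S(g)=\Gamma\|Af\|+\|g-f\|_2,$$

which is uniquely minimized at $g=f$. ∎
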